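# Step-Length Locking in a Spectral PRP Conjugate Gradient Method near a Hypersurface of Minimizers

Claude

*Autonomous unpublished manuscript*

The spectral PRP method of Jiang, Deng, Zheng, and Wan is studied near a hypersurface of minimizers with rank-one Hessian, in the case where its Armijo-type search overshoots. Suppose that the gradient lines are curved and that the nonzero Hessian eigenvalue avoids a discrete set. Then, from every nearby nonoptimal point, the step lengths are proved to lock onto the two trial values adjacent to the exact step. The linear rate is determined exactly and is at most $\rho^{-1/4}-\rho^{1/4}$, where $\rho$ is the backtracking factor. If the largest admissible step in $(0,1]$ is taken instead, the convergence is Q-superlinear, although steepest descent with the same rule is only linear. These results also hold for the three-term PRP method. In addition, on quadratics with condition number near one and from any initial gradient that is not an eigenvector, the spectral method is shown to recover conjugacy of consecutive directions under a constant relative overshoot.

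## 1. Introduction

Conjugate gradient formulas are derived with exact line searches but are used with inexact ones. Many modifications of the Polak-Ribière-Polyak (PRP) formula guarantee descent for any step length and converge globally with simple backtracking. Much less is known about the steps that such a method actually takes.

Consider the problem
$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$. Let $x_{k+1}=x_k+\alpha_kd_k$, $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$, and $\beta_k=g_k^Ty_{k-1}/\|g_{k-1}\|^2$. Jiang, Deng, Zheng, and Wan [6] take $d_0=-g_0$ and
$$d_k=-\theta_kg_k+\beta_kd_{k-1},\qquad \theta_k=\frac{d_{k-1}^Ty_{k-1}}{\|g_{k-1}\|^2}-\frac{d_{k-1}^Tg_k\,g_k^Tg_{k-1}}{\|g_k\|^2\|g_{k-1}\|^2}. \tag{1.2}$$
This direction coincides with the two-term direction of Cheng [1]. A close relative is the three-term direction of Zhang, Zhou, and Li [12],
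$$d_k=-g_k+\beta_kd_{k-1}-\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}\,y_{k-1}. \tag{1.3}$$
In [6], the step length is found by backtracking on the test
$$f(x_k+\alpha d_k)\le f(x_k)+\delta_1\alpha g_k^Td_k-\delta_2\alpha^2\|d_k\|^2, \tag{1.4}$$
and $\liminf\|g_k\|=0$ is proved under the usual assumptions.

The closest rate results known to us are of two kinds. The first are linear upper bounds, obtained for (1.3) with Armijo searches in [7, 8] and for PRP with exact searches in [4]. The second give $n$-step quadratic convergence at nondegenerate minimizers. They require restarts together with exact searches [2] or a specially chosen initial trial step [7]. Without restarts, even exact searches can give merely linear convergence [10].

Our question comes from the test problem "Linear-rank1" in [6, Table 2]. All its gradients are parallel. In exact arithmetic, therefore, (1.2), (1.3), and the modified Fletcher-Reeves (FR) direction of [11] all reduce to $-g_k$. Yet the table reports 51, 50, and 84 iterations, respectively. We do not try to reconstruct those floating-point runs, but they lead us to ask: *when the gradients become nearly parallel, does the method turn into steepest descent, and if not, what does it turn into?*

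We answer this question near a hypersurface of minimizers. Each overshooting step amplifies the component of $d_k$ tangent to the hypersurface. This component hardly affects $f$, but the last term of (1.4) penalizes it, so later steps become shorter. The feedback settles exactly when the geometric mean of the steps equals the exact step.

With the parameters of [6], and under Assumptions 3.1–3.3 below, the resulting rate is less than $0.144$. With the same search, steepest descent and the modified FR method have rates ranging from about $0.35$ to $0.8$ when the Hessian is large. For the idealized rule that takes the largest admissible step, the convergence is Q-superlinear. No restart, interpolation, or curvature estimate is involved.

The mechanism resembles the self-stabilization of gradient descent at the edge of stability [3, 9]. There, the curvature adjusts until its product with a fixed step is about 2. Here the step adjusts, and the product is driven to 1.

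Section 2 states the algorithm, and Section 3 proves the results just described. Section 4 shows that the same instability restores conjugacy on well-conditioned quadratics. Section 5 evaluates the rates in an example, and Section 6 concludes.

## 2. Spectral PRP Conjugate Gradient Algorithm

We first put the two directions in a common form. Let $P_k$ be the orthogonal projector onto $g_k^\perp$. Set $\chi=0$ for (1.2) and $\chi=1$ for (1.3).

**Lemma 2.1.** *Both directions satisfy $g_k^Td_k=-\|g_k\|^2$, and for $k\ge1$,*
$$d_k=-g_k+\beta_kP_kd_{k-1}+\chi\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}P_kg_{k-1}. \tag{2.1}$$

*Proof.* The first identity is [6, Lemma 2.1] for (1.2) and is immediate for (1.3). It gives $d_k=-g_k+P_kd_k$. Applying $P_k$ to (1.2) or (1.3) yields (2.1). □

**Algorithm 2.2.**

*Step 1.* Fix $\delta_1\in[0,1)$, $\delta_2>0$, $\rho\in(0,1)$, a point $x_0$, and one of the formulas (1.2), (1.3). Set $k=0$.

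*Step 2.* Stop if $g_k=0$. Otherwise compute $d_k$, with $d_0=-g_0$.

*Step 3.* Let $\alpha_k$ be the largest $\alpha$ satisfying (1.4) in $\{1,\rho,\rho^2,\dots\}$ (the *discrete rule*) or in $(0,1]$ (the *continuous rule*).

*Step 4.* Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 2.

*Remark 2.3.* Since $d_k$ is a descent direction, all small $\alpha>0$ satisfy (1.4), and both rules are well defined. Formula (1.2) with the discrete rule is the algorithm of [6] with zero tolerance. The continuous rule is an idealization of very fine backtracking.

The deviation from steepest descent will be measured by
$$\tau_k=\frac{\|d_k+g_k\|}{\|g_k\|},\qquad\text{so that}\qquad\|d_k\|^2=(1+\tau_k^2)\|g_k\|^2. \tag{2.2}$$

## 3. Local Convergence

We begin with the assumptions.

**Assumption 3.1.** Near a point $\bar x$, we have $f=f(\bar x)+\frac12r^2$, where $r\in C^2$, $r(\bar x)=0$, and $\nabla r(\bar x)\ne0$.

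Thus $M=\{r=0\}$ is a hypersurface of local minimizers. By the Morse-Bott lemma, every smooth function with such a hypersurface, and with nonzero Hessian on it, has this form locally. Put
$$\Lambda=\|\nabla r\|^2,\qquad u=\nabla r/\sqrt\Lambda,\qquad G=r\sqrt\Lambda,\qquad\lambda=\Lambda(\bar x).$$
Then $g=Gu$, and $\lambda$ is the nonzero eigenvalue of the Hessian at $\bar x$. Define
$$a=\frac{2(1-\delta_1)\lambda}{\lambda+2\delta_2}\in(0,2),\qquad b=\frac{2\delta_2}{\lambda+2\delta_2},\qquad H(\tau)=\frac a{1+b\tau^2}. \tag{3.1}$$

We work with the normalized steps $h_k=\lambda\alpha_k$. By (3.4) below, the value 1 corresponds to an asymptotically exact search. The steps $h_k$ lie in $\Gamma=\{\lambda\rho^i:i\ge0\}$ for the discrete rule and in $\Gamma=(0,\lambda]$ for the continuous rule. Let
$$\hat h=\max\{h\in\Gamma:h\le a\}.$$
This will turn out to be the limiting normalized step of steepest descent.

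**Assumption 3.2.** The search overshoots, that is, $\hat h>1$. For the discrete rule, moreover, $1\notin\Gamma$ and $a\notin\Gamma$.

This is an open condition on $\lambda$. For the parameters $\rho=0.75$, $\delta_1=0.1$, $\delta_2=1$ of [6], it holds for all $\lambda\ge6$ outside a discrete set.

The last assumption concerns the curvature vector of the gradient lines,
$$v=(Du)u=\frac{(I-uu^T)\nabla\Lambda}{2\Lambda}.$$

**Assumption 3.3.** Near $\bar x$, we have $v=G^j\tilde v$ for an integer $j\ge0$ and a continuous field $\tilde v$ with $\bar v:=\tilde v(\bar x)\ne0$.

The case $j=0$ says that the nonzero Hessian eigenvalue has a nonzero derivative along $M$.

Write $u_k=u(x_k)$, $G_k=G(x_k)$, and
$$d_k=-G_k(u_k+w_k),\qquad w_k\perp u_k,\qquad\|w_k\|=\tau_k.$$
Let $q_k=G_{k+1}/G_k$, $\Delta_k=u_{k+1}-u_k$, and $\varepsilon_k=\|x_k-\bar x\|$. Note that $G_k=O(\varepsilon_k)$. Since $\beta_{k+1}=q_k(q_k-u_{k+1}^Tu_k)$, formula (2.1) becomes
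$$w_{k+1}=(q_k-u_{k+1}^Tu_k)P_{k+1}(u_k+w_k)+\chi\,u_{k+1}^T(u_k+w_k)\,P_{k+1}u_k. \tag{3.2}$$

The first lemma describes a single iteration.

**Lemma 3.4.** *Let Assumption 3.1 hold and fix $K>0$. If $\tau_k\le K$ and $\varepsilon_k$ is small enough, then, uniformly in $\alpha\in(0,1]$,*
$$\text{(1.4) holds}\iff\lambda\alpha\le H(\tau_k)+O(\varepsilon_k), \tag{3.3}$$
$$G(x_k+\alpha d_k)=G_k\bigl(1-\lambda\alpha+O(\varepsilon_k)\bigr). \tag{3.4}$$
*Moreover, $\Delta_k=O(|G_k|)$, and if $g_{k+1}\neq0$,*
$$w_{k+1}=-h_kw_k+(h_k-\chi)\Delta_k+O\bigl(\varepsilon_k(\tau_k+\|\Delta_k\|)\bigr), \tag{3.5}$$
$$\tau_{k+1}=h_k\tau_k+O(\varepsilon_k). \tag{3.6}$$

*Proof.* We have $\|d_k\|=O(|G_k|)$ and $\nabla r(x_k)^Td_k=-\Lambda(x_k)r(x_k)$. Hence
$$r(x_k+\alpha d_k)=r(x_k)\bigl(1-\alpha\Lambda(x_k)\bigr)+O(\alpha^2\|d_k\|^2). \tag{3.7}$$
This gives (3.4). Squaring (3.7) gives
$$f(x_k+\alpha d_k)-f(x_k)=-\alpha G_k^2+\tfrac12\alpha^2G_k^2\bigl(\lambda+O(\varepsilon_k)\bigr).$$
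By (2.2), the test (1.4) is therefore equivalent to
$$\alpha\bigl[\lambda+2\delta_2(1+\tau_k^2)+O(\varepsilon_k)\bigr]\le2(1-\delta_1),$$
which is (3.3).

Since $u\in C^1$, we have $\Delta_k=O(|G_k|)$. Thus $q_k-u_{k+1}^Tu_k=-h_k+O(\varepsilon_k)$ and $u_{k+1}^T(u_k+w_k)=1+O(\varepsilon_k)$. Also,
$$P_{k+1}u_k=-\Delta_k+\tfrac12\|\Delta_k\|^2u_{k+1},\qquad P_{k+1}w_k=w_k-(\Delta_k^Tw_k)u_{k+1}.$$
Substitution in (3.2) gives (3.5), and (3.6) follows. □

Next we show that the bound on $\tau_k$ is no restriction.

**Lemma 3.5.** *Let Assumption 3.1 hold.*

*(i) For every $K\ge b^{-1/2}$ there are constants $h_{\min},\vartheta\in(0,1)$ and $C$ with the following property. If $\tau_m\le K$ and $x_m$ is close enough to $\bar x$, then at all iterations $k\ge m$,*
$$\tau_k\le K,\qquad h_k\ge h_{\min},\qquad|G_{k+1}|\le\vartheta|G_k|,\qquad\|x_k-x_m\|\le C|G_m|.$$
*The run stops at, or converges to, a point of $M$.*

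*(ii) If an infinite run converges to $\bar x$, then $\tau_k$ is bounded, $\varepsilon_k=O(|G_k|)$, and $\sum\varepsilon_k<\infty$.*

*Proof.* (i) Suppose that $\tau_k\le K$ and $\varepsilon_k$ is small. By (3.3),
$$h_{\min}:=\min\{\lambda,\rho H(K)/2\}\le h_k\le a+O(\varepsilon_k).$$
Since $a<2$, (3.4) gives $|q_k|\le\vartheta$ for a fixed $\vartheta<1$. By (3.3) and (3.6),
$$\tau_{k+1}\le\tau_kH(\tau_k)+O(\varepsilon_k)\le\frac a{2\sqrt b}+O(\varepsilon_k)\le K. \tag{3.8}$$
Finally, $\|x_{k+1}-x_k\|\le(1+K)|G_k|$. By induction, the total length of the steps from $x_m$ is at most $(1+K)|G_m|/(1-\vartheta)$. The iterates therefore remain where these estimates apply, and (i) follows.

(ii) For large $k$, the test (1.4) gives $\delta_2\|\alpha_kd_k\|^2\le\frac12r(x_k)^2$. Hence $\|\alpha_kd_k\|=O(|G_k|)$, that is, $\alpha_k(1+\tau_k)=O(1)$. The expansion (3.7) at $\alpha=\alpha_k$ now shows, with no bound on $\tau_k$, that
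$$\Delta_k=O(|G_k|),\qquad q_k-u_{k+1}^Tu_k=-\alpha_k\Lambda(x_k)+O(|G_k|).$$
By (3.2), $\tau_{k+1}\le C'+C'|G_k|(1+\tau_k)$ for a constant $C'$. Since $G_k\to0$, the sequence $\tau_k$ is bounded. Now apply (i) for each large $m$ and let $k\to\infty$. □

We can now classify all runs that converge to $\bar x$. For the discrete rule, let $h_-<1<h_+$ be the two elements of $\Gamma$ adjacent to 1, so that $h_-=\rho h_+$. Define
$$p=\frac{\log h_-}{\log\rho}\in(0,1),\qquad R=(h_+-1)^p(1-h_-)^{1-p}. \tag{3.9}$$
These numbers depend only on $\lambda$ and $\rho$.

**Theorem 3.6.** *Under Assumptions 3.1 and 3.2, let an infinite run of Algorithm 2.2 converge to $\bar x$. If $\tau_k\to0$, then $h_k\to\hat h$ and $\|g_{k+1}\|/\|g_k\|\to\hat h-1$. Otherwise the run is* locked, *in the following sense.*

*(i) For the discrete rule, $h_k\in\{h_-,h_+\}$ for all large $k$, and $h_+$ occurs $pk+O(1)$ times in the first $k$ iterations. There are $C_1,C_2>0$ such that*
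$$C_1R^k\le\|g_k\|\le C_2R^k.$$
*Furthermore, $R\le\rho^{-1/4}-\rho^{1/4}$, with equality when $p=1/2$.*

*(ii) For the continuous rule, with $\nu=(2-a)/a\in(0,1)$,*
$$\alpha_k=\frac1\lambda+O(\nu^k),\qquad\frac{\|g_{k+1}\|}{\|g_k\|}=O(\nu^k).$$

*Proof.* By Lemma 3.5, the estimates of Lemmas 3.4 and 3.5(i) hold for all large $k$, with some $K\ge b^{-1/2}$. If $\tau_k\to0$, the assertion follows from (3.3) and (3.4). Assume from now on that $\limsup\tau_k>0$.

(i) Since $h_+\le\hat h<a$, there is $T>0$ with $H(T)=h_+$, and $bT^2=a/h_+-1<1$. We claim that
$$H(h_+T)>1,\qquad H(h_-T)<h_+/\rho. \tag{3.10}$$
The first inequality is equivalent to $(h_+-1)(h_++1-a)>0$, which holds because $a<2$. For the second, $h_->\rho$ gives
$$H(h_-T)<H(\rho T)=\frac{ah_+}{(1-\rho^2)h_++\rho^2a}.$$
The right side is less than $h_+/\rho$ because $\rho a<(1+\rho)h_+$.

By (3.10), there is $e>0$ such that $J=[h_-T-e,\ h_+T+e]$ lies in $(0,\infty)$ and $h_-<H<h_+/\rho$ on $J$. For large $k$, (3.3) gives
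$$h_k\ge h_+\ \Rightarrow\ \tau_k\le T+o(1),\qquad h_k\le h_-\ \Rightarrow\ \tau_k\ge T-o(1). \tag{3.11}$$

Suppose that $k$ is large and $\tau_k\in J$. Then $h_k\in\{h_-,h_+\}$ by (3.3). If $h_k=h_+$, then (3.6) and (3.11) give $\tau_k\le\tau_{k+1}\le h_+T+e$. If $h_k=h_-$, they give $h_-T-e\le\tau_{k+1}\le\tau_k$. Hence the sequence stays in $J$ once it enters at a large index.

To see that it does enter, fix $0<\tau_\circ<\min\{h_{\min}T,\limsup\tau_k\}$ and start from a large index with $\tau_k\ge\tau_\circ$. While $\tau_k$ is above $J$, we have $h_{\min}\le h_k\le h_-$. So the sequence decreases geometrically and leaves this region at a value at least $\tau_\circ$. While $\tau_k\ge\tau_\circ$ is below $J$, we have $h_k\ge h_+$, and the sequence increases geometrically. It cannot jump over $J$: the function $\tau H(\tau)$ increases on $[0,T]$, so (3.8) gives $\tau_{k+1}\le h_+T+o(1)$.

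Thus $\tau_k\in J$ for all large $k$, and (3.6) reads
$$\log\tau_{k+1}=\log\tau_k+\log h_k+O(\varepsilon_k).$$
The errors are summable, so
$$\sum_{i<k}\log h_i=O(1). \tag{3.12}$$
With $\ell=\log(1/\rho)$, we have $\log h_+=(1-p)\ell$ and $\log h_-=-p\ell$. Hence (3.12) says that $h_+$ occurs $pk+O(1)$ times. By (3.4), $|q_k|=|1-h_k|(1+O(\varepsilon_k))$. Multiplying these relations gives the bounds on $\|g_k\|$.

Finally, the concavity of $\log\sinh$ gives
$$R=2\Bigl(\sinh\frac{(1-p)\ell}2\Bigr)^{p}\Bigl(\sinh\frac{p\ell}2\Bigr)^{1-p}\le2\sinh\bigl(p(1-p)\ell\bigr)\le2\sinh\frac\ell4,$$
with equality at $p=1/2$.

(ii) Here $\hat h=\min\{\lambda,a\}>1$. By (3.3) and (3.6),
$$h_k=\min\{\lambda,H(\tau_k)\}+O(\varepsilon_k),\qquad\tau_{k+1}=\Phi(\tau_k)+O(\varepsilon_k), \tag{3.13}$$
where $\Phi(\tau)=\tau\min\{\lambda,H(\tau)\}$. The only positive fixed point of $\Phi$ is $T_*=\sqrt{(a-1)/b}$, at which $H(T_*)=1$. We have $\Phi(\tau)>\tau$ on $(0,T_*)$ and $0<\Phi<K$ on $(0,K]$. So, for every small $\tau_\circ>0$, the map $\Phi$ sends $[\tau_\circ,K]$ into its interior. Taking $\tau_\circ<\limsup\tau_k$, we see that $\tau_k$ eventually stays in this interval.

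The slope of $\log\Phi$ with respect to $\log\tau$ is 1 where $H>\lambda$, and is $(1-b\tau^2)/(1+b\tau^2)\in(-1,1)$ where $H<\lambda$. The latter case holds near $T_*$, and the slope at $T_*$ is $\nu$. By compactness, there is $\vartheta'<1$ such that
$$|\log(\Phi(\tau)/T_*)|\le\vartheta'|\log(\tau/T_*)|,\qquad\tau\in[\tau_\circ,K].$$
Hence $\tau_k\to T_*$, $h_k\to1$, and $q_k\to0$. In particular, $\varepsilon_k=O(|G_k|)$ decays faster than every geometric sequence.

Put $e_k=|\tau_k-T_*|$. Then
$$e_{k+1}\le(\nu+O(e_k))e_k+O(\varepsilon_k).$$
This first shows that $\sum e_k<\infty$. After division by $\nu^{k+1}$, it then shows that $e_k/\nu^k$ is bounded. The conclusion follows from (3.13) and (3.4). □

The algorithm starts with $\tau_0=0$, so it remains to prove that locking really occurs.

**Theorem 3.7.** *Under Assumptions 3.1–3.3, there is a neighborhood $U$ of $\bar x$ with the following property. Every infinite run with $x_0\in U$ converges to a point $x_*\in M$ and is locked. That is, (i) or (ii) of Theorem 3.6 holds, according to the rule, with $\lambda=\Lambda(x_*)$. For the discrete rule, every $x_0\in U\setminus M$ gives an infinite run.*

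*Proof.* Given $\varepsilon>0$, Lemma 3.5(i) provides $U$ such that every run from $U$ stays within distance $\varepsilon$ of $\bar x$ and stops at, or converges to, a point $x_*\in M$. For small $\varepsilon$, Assumptions 3.1 and 3.2 hold at $x_*$. For the discrete rule, (3.4) and $1\notin\Gamma$ give $q_k\ne0$, which proves the last statement. By Theorem 3.6, it suffices to show that $\tau_k\not\to0$ along an infinite run.

Let $\tau_\circ>0$ be small. In this proof, $o(1)$ denotes a quantity that tends to zero as $(\tau_\circ,\varepsilon)\to0$, uniformly in $k$ and $x_0$. Put $\hat q=1-\hat h\in(-1,0)$. Whenever $\tau_k\le\tau_\circ$, Lemma 3.4 gives
$$h_k=\hat h+o(1),\qquad q_k=\hat q+o(1). \tag{3.14}$$

We first prove that some $\tau_k$ exceeds $\tau_\circ$. Suppose not. For $t\in[0,1]$, let $x(t)=x_k+t\alpha_kd_k$ and $\Delta(t)=u(x(t))-u_k$. Then
$$\Delta'(t)=-\alpha_kG_k\bigl[v(x(t))+Du(x(t))(w_k-\Delta(t))\bigr].$$
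By Assumption 3.3 and (3.4),
$$v(x(t))=G_k^j\bigl[(1-t\hat h)^j\bar v+o(1)\bigr].$$
Since $G_k$ is small, integration first gives $\max_t\|\Delta(t)\|=O(|G_k|^{j+1}+|G_k|\tau_k)$, and then
$$\Delta_k=-\phi\,G_k^{j+1}\bar v+o(1)\bigl(|G_k|^{j+1}+\tau_k\bigr),\qquad\phi=\frac{1-\hat q^{\,j+1}}{(j+1)\lambda}>0. \tag{3.15}$$

Define
$$z_k=w_k+\psi\,G_k^{j+1}\bar v,\qquad\psi=\frac{(\hat h-\chi)\phi}{\hat h+\hat q^{\,j+1}}>0.$$
From (3.5), (3.14), and (3.15),
$$z_{k+1}=-\hat hz_k+o(1)\bigl(|G_k|^{j+1}+\tau_k\bigr). \tag{3.16}$$
Since $w_0=0$, we have $\|z_0\|=\psi|G_0|^{j+1}\|\bar v\|>0$. If $\|z_k\|\ge\|z_0\|$, then $|G_k|\le|G_0|$ gives
$$|G_k|^{j+1}\le\frac{\|z_k\|}{\psi\|\bar v\|},\qquad\tau_k\le2\|z_k\|.$$
For small $\tau_\circ$ and $\varepsilon$, (3.16) then yields $\|z_{k+1}\|\ge\mu\|z_k\|$, where $\mu=(1+\hat h)/2>1$. By induction $z_k$ is unbounded, which is a contradiction.

It remains to exclude a return to zero. Keep $\tau_\circ$ fixed. By (3.6) and (3.14),
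$$\tau_{k+1}\ge\begin{cases}\mu\tau_k-O(\varepsilon)&\text{if }\tau_k\le\tau_\circ,\\ h_{\min}\tau_\circ-O(\varepsilon)&\text{if }\tau_k>\tau_\circ.\end{cases}$$
After a further reduction of $\varepsilon$, the inequality $\tau_k\ge h_{\min}\tau_\circ/2$ persists once it holds. Hence $\tau_k\not\to0$. □

*Remark 3.8.* Neither overshoot nor curvature can be omitted. If $\hat h<1$, with $a\notin\Gamma$ for the discrete rule, then (3.3) and (3.6) force $\tau_k\to0$. If $v\equiv0$, the gradient lines are straight, and (3.2) gives $w_k=0$ throughout every run starting near $\bar x$.

For analytic $r$, straight gradient lines are essentially the only obstruction to Assumption 3.3. Indeed, use $G$ as a local coordinate and expand $v=\sum_jG^jv_j$ with $v_j$ analytic on $M$. Unless $v\equiv0$, the first coefficient that is not identically zero is nonzero almost everywhere. So Assumption 3.3 holds at almost every nearby point of $M$.

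*Remark 3.9.* The PRP coefficient matters. The modified FR direction of [11] is (2.1) with $\chi=0$ and with $\beta_k$ replaced by $\|g_k\|^2/\|g_{k-1}\|^2$. Estimates (3.3) and (3.4) are unchanged, but (3.2) becomes $w_{k+1}=q_kP_{k+1}(u_k+w_k)$. From a start near $\bar x$, the induction in Lemma 3.5(i) then gives $\tau_{k+1}\le\vartheta\tau_k+O(|G_k|)$, so $\tau_k\to0$. Under Assumptions 3.1 and 3.2, this method and steepest descent therefore have the Q-linear rate $\hat h-1$, evaluated at their limit, for either rule.

## 4. Recovery of Conjugacy

When the Hessian is nonsingular, the amplified part of $d_k$ also changes the gradient, and the outcome is different. In this section, $f(x)=\frac12x^TAx$, where $A$ is symmetric positive definite with condition number $\kappa$. The direction is (1.2), and the steps are written as
$$\alpha_k=(1+\sigma_k)\frac{\|g_k\|^2}{d_k^TAd_k},\qquad\sigma_k\in(0,1). \tag{4.1}$$
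Thus $\sigma_k$ is the relative overshoot. Put
$$N_k=\|g_k\|^2,\qquad c_k=g_{k+1}^Tg_k/N_{k+1},\qquad\gamma_k=1-c_k.$$

Dixon [5] preserves conjugacy under inexact searches by adding explicit corrections. For (1.2), the following identities show that orthogonality and conjugacy of consecutive iterations, once attained, are disturbed only by a *change* in the overshoot.

**Lemma 4.1.** *For every such $A$, as long as the gradients are nonzero,*
$$\theta_{k+1}=1+\sigma_k\gamma_k,\qquad d_{k+1}^Ty_k=\sigma_k\gamma_kc_kN_{k+1}, \tag{4.2}$$
$$\theta_{k+1}\frac{N_{k+2}}{N_{k+1}}c_{k+1}=\sigma_k-\sigma_{k+1}-\sigma_k\Bigl(1-\gamma_k\beta_{k+1}\frac{\alpha_{k+1}}{\alpha_k}\Bigr)c_k. \tag{4.3}$$

*Proof.* We have
$$d_k^Ty_k=(1+\sigma_k)N_k,\quad g_{k+1}^Td_k=\sigma_kN_k,\quad g_{k+1}^Ty_k=\gamma_kN_{k+1},\quad\beta_{k+1}=\gamma_kN_{k+1}/N_k.$$
Substitution in (1.2) gives (4.2). Next take the inner product of $\theta_{k+1}g_{k+1}=-d_{k+1}+\beta_{k+1}d_k$ with $y_{k+1}$. By the symmetry of $A$,
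$$\theta_{k+1}(c_{k+1}N_{k+2}-N_{k+1})=-(1+\sigma_{k+1})N_{k+1}+\beta_{k+1}\frac{\alpha_{k+1}}{\alpha_k}d_{k+1}^Ty_k.$$
Together with (4.2), this is (4.3). □

At the start, $g_1^Tg_0=-\sigma_0N_0\ne0$. We now show that this initial error dies out when $A$ is well conditioned.

**Theorem 4.2.** *For each $\sigma\in(0,1)$ there are $\eta_0,C>0$, independent of $n$, with the following property. Suppose that $\eta\le\eta_0$, that $\kappa\le1+\eta$, that $|\sigma_k-\sigma|\le\eta$ for all $k$, and that $g_0\neq0$ is not an eigenvector of $A$. Then the run is infinite, and for all large $k$,*
$$|c_{k+1}|\le\frac{|c_k|}{1+\sigma}+C|\sigma_{k+1}-\sigma_k|,$$
$$\frac{|d_{k+1}^TAd_k|}{\|d_{k+1}\|_A\|d_k\|_A}\le C|c_k|,\qquad\left|\frac{\|g_{k+1}\|}{\|g_k\|}-\sqrt\sigma\right|\le C\eta,$$
*where $\|d\|_A^2=d^TAd$. In particular, if $\sigma_k\equiv\sigma$, then consecutive gradients become orthogonal and consecutive directions become conjugate at a geometric rate, and $\theta_k\to1+\sigma$.*

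*Proof.* Scaling $A$ does not change the iterates, so let $A=I+E$ with $\|E\|\le\eta$. Put $\omega=1+\sigma$. All implied constants below depend only on $\sigma$.

If $\tau_k\le1$, then (2.2), (4.1), and $g_{k+1}=g_k+\alpha_kd_k+\alpha_kEd_k$ give
$$\alpha_k=\frac\omega{1+\tau_k^2}+O(\eta),\quad\frac{N_{k+1}}{N_k}=\frac{\sigma^2+\tau_k^2}{1+\tau_k^2}+O(\eta),\quad\gamma_k=\frac{\omega\sigma}{\sigma^2+\tau_k^2}+O(\eta). \tag{4.4}$$
Let $|x\wedge y|$ be the area of the parallelogram spanned by $x$ and $y$, and set
$$S_k=\frac{|g_{k+1}\wedge d_k|}{N_k},\qquad\xi_k=\omega\frac{|d_k\wedge Ed_k|}{\|d_k\|^2}\le2\eta.$$
Since $|g_k\wedge d_k|=\tau_kN_k$, formula (1.2) and the triangle inequality give
$$\tau_{k+1}=\gamma_kS_k,\qquad|S_k-\tau_k|\le(1+O(\eta))\xi_k,\qquad S_0=(1+O(\eta))\xi_0. \tag{4.5}$$
Consequently,
$$\tau_{k+1}=F(\tau_k)+O(\eta),\qquad F(\tau)=\frac{\omega\sigma\tau}{\sigma^2+\tau^2}\le\frac\omega2<1. \tag{4.6}$$
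By induction, $\tau_k\le1$ and $g_k\ne0$ for all $k$.

Since $\omega/\sigma>2$, we can fix $\tau_\circ\in(0,F(1))$ and $\mu>1$ with $\omega\sigma/(\sigma^2+\tau_\circ^2)>2\mu$. We claim that some $\tau_k$ exceeds $\tau_\circ$.

By (4.4) and (4.5), the lines spanned by $d_k$ and $d_{k+1}$ each make an angle $O(\tau_{k+1})$ with the line spanned by $g_{k+1}$. The function $x\mapsto|x\wedge Ex|$ is even and $2\eta$-Lipschitz on the unit sphere. Therefore
$$\xi_{k+1}\le\xi_k+O(\eta)\tau_{k+1}. \tag{4.7}$$
As $g_0$ is not an eigenvector, $\xi_0>0$. Hence $\tau_1>0$ and $\xi_1/\tau_1\le\sigma/\omega+O(\eta)\le1/2$. Whenever $0<\tau_k\le\tau_\circ$ and $\xi_k/\tau_k\le1/2$, relations (4.4), (4.5), and (4.7) give, for small $\eta_0$,
$$\tau_{k+1}\ge\mu\tau_k,\qquad\frac{\xi_{k+1}}{\tau_{k+1}}\le\frac1{2\mu}+O(\eta)\le\frac12.$$
The claim follows by induction.

The unimodal function $F$ maps $[\tau_\circ,1]$ into its interior. In the variable $\log\tau$ it has slope $(\sigma^2-\tau^2)/(\sigma^2+\tau^2)$, so it is a strict contraction on this interval. Its fixed point is $\sqrt\sigma$. Thus (4.6) gives $\tau_k=\sqrt\sigma+O(\eta)$ for all large $k$.

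For these $k$, (4.2) and (4.4) show that, up to errors $O(\eta)$,
$$\alpha_k=\gamma_k=1,\qquad N_{k+1}/N_k=\beta_{k+1}=\sigma,\qquad\theta_{k+1}=\omega.$$
This proves the estimate for the gradient ratio. With (4.2), it also proves the conjugacy estimate. Finally, (4.3) becomes
$$c_{k+1}=-\Bigl(\frac{1-\sigma}{1+\sigma}+O(\eta)\Bigr)c_k+O(|\sigma_{k+1}-\sigma_k|),$$
which gives the remaining inequality. □

*Remark 4.3.* Steepest descent with the steps (4.1) has gradient ratio $\sigma+O(\eta)$. On these problems, the spectral method therefore needs asymptotically about twice as many iterations.

*Remark 4.4.* On a quadratic, (1.4) reads
$$\alpha\le\frac{2(1-\delta_1)N_k}{d_k^TAd_k+2\delta_2\|d_k\|^2}.$$
Suppose that the least eigenvalue $\lambda$ of $A$ is at least 2 and that $a>1$ in (3.1). Then both rules give $\rho a<1+\sigma_k\le\kappa a$. So Theorem 4.2 applies to Algorithm 2.2 with direction (1.2) and $\sigma=a-1$, provided that $\kappa$ and $\rho$ are close enough to 1. It then gives conjugacy up to the variation of $\sigma_k$. The overshoot is exactly constant, $\sigma_k=1-2\delta_1$, for the continuous rule with the standard Armijo test ($\delta_2=0$, $0<\delta_1<1/2$).

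## 5. Numerical Illustration

Consider the Rosenbrock valley $f(s,t)=100(t-s^2)^2$. Here $M$ is the parabola $t=s^2$, and $\Lambda=200(1+4s^2)$. Assumption 3.3 holds with $j=0$ at every point of $M$ with $s\ne0$.

Table 1 uses the discrete rule with $\rho=0.75$, $\delta_1=0.1$, and $\delta_2=1$. Its entries are asymptotic values evaluated from (3.9) and Remark 3.9, not measurements from computer runs.

**Table 1: Rates per iteration at three limit points $(s,s^2)$.**

| $s$ | $\lambda$ | $h_-$ | $h_+$ | $p$ | Rate $R$ of (1.2) and (1.3) | Rate of steepest descent and modified FR |
|---|---|---|---|---|---|---|
| 0.25 | 250 | 0.793 | 1.057 | 0.807 | 0.073 | 0.409 |
| 0.50 | 400 | 0.951 | 1.268 | 0.173 | 0.065 | 0.691 |
| 0.75 | 650 | 0.870 | 1.159 | 0.486 | 0.144 | 0.546 |

In the second row, one locked iteration reduces the gradient, on average, as much as about seven iterations of steepest descent.

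## 6. Conclusion

Near a hypersurface of minimizers, and under Assumptions 3.1–3.3, the PRP coefficient and the quadratic term of the Armijo-type test act together as a regulator of the step length. Backtracking becomes exact in the geometric mean, with an explicit linear rate, and the continuous rule converges Q-superlinearly. On quadratics with condition number near one, a constant overshoot instead leads the spectral method, from any initial gradient that is not an eigenvector, back to conjugacy of consecutive directions. The identities of Lemma 4.1 hold for every positive definite matrix, but the asymptotic behavior for general Hessians of rank at least two remains open.

## References

[1] W. Cheng, "A two-term PRP-based descent method," *Numerical Functional Analysis and Optimization*, vol. 28, pp. 1217–1230, 2007.

[2] A. I. Cohen, "Rate of convergence of several conjugate gradient algorithms," *SIAM Journal on Numerical Analysis*, vol. 9, pp. 248–259, 1972.

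[3] A. Damian, E. Nichani, and J. D. Lee, "Self-stabilization: the implicit bias of gradient descent at the edge of stability," arXiv:2209.15594, 2022.

[4] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[5] L. C. W. Dixon, "Conjugate gradient algorithms: quadratic termination without linear searches," *Journal of the Institute of Mathematics and Its Applications*, vol. 15, pp. 9–18, 1975.

[6] H. Jiang, S. Deng, X. Zheng, and Z. Wan, "Global convergence of a modified spectral conjugate gradient method," *Journal of Applied Mathematics*, vol. 2012, Article ID 641276, 2012.

[7] D.-H. Li and B.-S. Tian, "n-step quadratic convergence of the MPRP method with a restart strategy," *Journal of Computational and Applied Mathematics*, vol. 235, pp. 4978–4990, 2011.

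[8] L. Li and W. Zhou, "On the convergence properties of the modified Polak-Ribière-Polyak method with the standard Armijo line search," *ANZIAM Journal*, vol. 55, pp. E79–E89, 2014.

[9] L. E. MacDonald and R. Vidal, "Dynamics of gradient descent with large step size near a manifold of flat minima," arXiv:2607.08380, 2026.

[10] M. J. D. Powell, "Some convergence properties of the conjugate gradient method," *Mathematical Programming*, vol. 11, pp. 42–49, 1976.

[11] L. Zhang, W. Zhou, and D. Li, "Global convergence of a modified Fletcher-Reeves conjugate gradient method with Armijo-type line search," *Numerische Mathematik*, vol. 104, pp. 561–572, 2006.

[12] L. Zhang, W. Zhou, and D.-H. Li, "A descent modified Polak-Ribière-Polyak conjugate gradient method and its global convergence," *IMA Journal of Numerical Analysis*, vol. 26, pp. 629–640, 2006.
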